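# The Capacity of No-Regret Peer Offloading in Fog Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fog node (FN) that offloads a task learns its latency only when the task is finished. Online learning can make the regret of each FN small, but regret is measured against queues that the learners themselves have created. We determine when small regret implies small latency in networks of first-in-first-out (FIFO) links and servers. A central planner needs a traffic split under which each utilization is below one. For no-regret learners, we prove that it suffices that the *sum* of the utilizations along each route of the split is below one. This holds on every sample path, for arbitrary topology, arrivals and service. The condition is sharp: for every utilization profile whose sum exceeds one, there is a Poisson network in which a policy has negative regret and linearly growing latency. Hence no-regret learning needs no extra capacity for one-hop offloading, and exactly a factor $h$ in the worst case for $h$ hops. We also analyze delayed exponential weights with a cap on outstanding tasks. It attains the sum condition under arbitrary traffic, using only the latencies of its own tasks. Under Poisson traffic, it attains the planner's capacity in every network and converges to the Wardrop equilibrium.

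## I. Introduction

Fog computing lets a busy FN pass its tasks to nearby servers, directly or through relays. The FN usually knows neither the speeds of these resources nor the traffic of its peers. It is therefore natural to let each FN learn from the latencies of its finished tasks.

Such schemes are usually justified by regret bounds. However, an offloaded task stays in a queue and changes the losses of later decisions. If the learners congest every route, all of them can have zero regret while latency grows without bound. An operator needs to know how much traffic independent learners can carry with bounded latency.

### A. Prior Work

Yang et al. [1] modeled peer offloading as an adversarial bandit with delayed feedback and proposed the delayed exponential based (DEB) algorithm, building on [2], [3]. They studied its regret and its convergence in two-player zero-sum games. Their system model contains queues, but their analysis does not follow how learning changes those queues. This is our starting point.

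The closest work concerns strategic queuing. Gaitonde and Tardos [4] showed that no-regret queues competing for bufferless servers need twice the centralized capacity. For single-packet buffers, Palma Foster and Tardos [5], improving on [6], found the exact factor $1/(1-\lambda_{\max})$, where $\lambda_{\max}$ bounds the arrival rates. These models have one hop and immediate binary feedback. For several hops, Fu, Hu and Lin [7] showed that the direct extension of [4] admits no finite factor. They restored a factor of two with utilities and priorities that depend on queue lengths. Our setting keeps plain FIFO service and uses end-to-end latency as the loss.

In static routing games, capacity augmentation was studied in [8] and no-regret play in [9]. Multiplicative updates can also outperform generic no-regret play there [10]. These games carry no queue from one round to the next. For fluid queues, exact equilibria with one source and one sink have bounded queues whenever the constant inflow is feasible [11]. Borkar and Kumar [12] obtained Cesàro convergence to Wardrop equilibria for a two-time-scale scheme in which every node adapts its forwarding probabilities.

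Utilization bounds of order $1/h$ are known for FIFO networks whose *actual* traffic obeys a rate limit on every link [13], [14]. Learners obey no such limit. Our condition concerns a split that they do not know and need never use.

### B. Contribution and Organization

Our main contributions are as follows.

- We bound total latency by regret plus traffic burstiness whenever some split has utilizations summing to less than one along each of its routes. The key step is a triangle inequality for FIFO delays.
- We show that this condition is sharp for every utilization profile, even with one task FN, Poisson traffic and a feed-forward network.
- We show that a capped version of DEB attains this condition under arbitrary traffic. Under Poisson traffic, it attains the full capacity and converges to the Wardrop equilibrium, for any number of FNs and any topology.

Section II gives the model. Section III treats general no-regret learners, and Section IV treats DEB. Section V concludes. The proofs are in the appendices.

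## II. System Model and Problem Formulation

### A. Network Model

There are $V$ task FNs and a finite set of *stations*, each representing a link or a service FN. Task FN $i$ has a set $\mathcal P_i$ of at most $K$ routes. A route is a sequence of at most $h$ distinct stations. Routes of different FNs are treated as different objects, and $i(P)$ denotes the owner of route $P$. Routes may overlap in any way.

Tasks reach FN $i$ at times $0<r_1<r_2<\cdots$, where we suppress the index $i$. On arrival, task $n$ is offloaded along a route $I_n\in\mathcal P_i$ or is processed locally. The network starts empty.

### B. Communication and Computation Model

Each station has a FIFO queue and an unbounded sequence of *ticks*. At a tick, the first task in the queue, if any, moves to its next station or leaves the network. All ticks and arrival times are distinct, and a bounded interval contains finitely many of them. Otherwise they are arbitrary. Let $N_e(t)$ be the number of tasks at station $e$, and $N^i(t)$ the number of outstanding tasks of FN $i$. Both are right-continuous.

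Fix any positive reference rates $\lambda_i$ and $\mu_e$, and a horizon $T$. For FN $i$, put $s_1=r_1$ and $s_n=\max\{r_n,s_{n-1}+1/\lambda_i\}$. For station $e$, let $\tau_k(t)$ be its $k$th tick after $t$. Define

$$
B_i=\sum_{r_n\le T}\Big(s_n+\frac1{\lambda_i}-r_n\Big),\qquad
B_e=\int_0^T\sup_{k\ge0}\Big[\mu_e\big(\min\{\tau_{k+1}(t),T\}-t\big)-k\Big]dt .
$$

The *burstiness* is $B=\sum_iB_i+\sum_eB_e$. It does not depend on the offloading decisions. For example, $B=O(T)$ if on every interval the arrivals exceed their reference number, and the ticks fall short of theirs, by at most a constant.

In the *Poisson model*, arrivals and ticks are independent Poisson processes of rates $\lambda_i$ and $\mu_e$. This is the exponential service model of [1].

### C. Problem Formulation

Let $F_e(t)$ be the first tick of $e$ that comes strictly after both $t$ and the departures of all tasks that reached $e$ strictly before $t$. The *exit map* $F_e$ is nondecreasing, and a task reaching $e$ at time $t$ leaves at $F_e(t)$. Let $F_P$ be the composition of the exit maps along $P$, and set

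$$
\ell_P(t)=\min\{F_P(t),T\}-t,\qquad 0\le t\le T .
$$

This is the latency, counted up to time $T$, of an imaginary *probe* that is sent along $P$ at time $t$ and delays nobody. For an offloaded task, $\ell_n=\ell_{I_n}(r_n)$ is its real latency up to $T$.

The total latency of FN $i$, the latency of route $P\in\mathcal P_i$ in hindsight, and the regret are

$$
J_i=\sum_{\substack{r_n\le T\\ n\text{ offloaded}}}\ell_n,\qquad
G_P=\sum_{r_n\le T}\ell_P(r_n),\qquad
R_i=J_i-\min_{P\in\mathcal P_i}G_P .
$$

As in [1], [4], [5], alternatives are evaluated on the realized history. Restricting $G_P$ to offloaded tasks would only increase $R_i$, so Theorem 1 below also holds with that definition. The total latency is

$$
J=\sum_iJ_i=\int_0^T\sum_eN_e(t)\,dt. \tag{1}
$$

The goal is $J=O(T)$, that is, bounded average backlog and latency.

**Definition 1.** A *split* $p$ consists of a probability distribution on each $\mathcal P_i$. Its *utilizations* and its *route load* are

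$$
\rho_e(p)=\frac1{\mu_e}\sum_{P\ni e}\lambda_{i(P)}\,p_P,\qquad
\kappa(p)=\max_{P:\,p_P>0}\ \sum_{e\in P}\rho_e(p).
$$

We use the same formulas for arbitrary nonnegative route weights.

In the Poisson model, a planner can stabilize the network exactly when some split has $\max_e\rho_e(p)<1$.

## III. No-Regret Setting

In this section, we assume nothing about how the FNs make their decisions.

### A. Performance Analysis

**Theorem 1.** *Suppose that some split has route load $\kappa<1$. Then, for all arrival times, ticks and offloading decisions, and for every $T$,*

$$
J\le\frac{B+\sum_iR_i}{1-\kappa}.
$$

**Corollary 1.** *In the Poisson model, suppose that some split has route load below one. If $\mathbb E\sum_iR_i\le O(T)$, then $\mathbb EJ=O(T)$. Likewise, $J=O(T)$ almost surely on the event that $\sum_iR_i\le O(T)$.*

*Proof.* See Appendix A.

Thus even a constant regret per task is enough. When each route has one queue, as in [1], the condition is $\max_e\rho_e<1$. No-regret FNs then attain the planner's capacity, whatever their sets of neighbors. With a shared link followed by a server, the condition asks that the two utilizations add up to less than one.

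### B. Tightness Analysis

The sum has a simple source. Suppose that $h$ consecutive stations each receive a burst that takes one time unit to serve, and that each burst arrives just before the previous one is cleared. Each station, taken alone, has a probe delay whose time integral is about $1/2$. A probe caught by the first burst, however, is caught by all of them, and later probes cannot overtake it. The time integral for the whole route is therefore about $h^2/2$. The next theorem makes every route look slow in this way, while each real task waits in only one burst.

**Theorem 2.** *Let $\rho_1,\dots,\rho_h\in(0,1)$ satisfy $\sum_k\rho_k>1$. There is a Poisson network with one task FN and $h$ tiers of stations such that:*

1. *Every route visits one station of each tier, in order, and some split gives utilization $\rho_k$ to every station of tier $k$.*
2. *For every $\alpha\in(0,1]$, there is a policy, independent of $T$ and offloading every task, for which almost surely*
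$$
\sum_eN_e(T)=O(T^\alpha),\qquad J=\Theta(T^{1+\alpha}),\qquad R_1<0\ \text{ for all large }T.
$$

*Proof.* See Appendix B.

As in the tight examples of [4], [5], the policy has no regret on the constructed instance. For $\alpha=1$, its mean latency grows linearly. Small $\alpha$ shows that the failure persists when the backlog, and with it the feedback delay, grows slowly.

Together, the two theorems determine the capacity cost of no-regret learning. Speeding up a centrally stabilizable $h$-hop network by a factor $h$ makes $\kappa<1$. No factor $s\in[1,h)$ suffices in general, by Theorem 2 with all $\rho_k\in(1/h,1/s)$.

## IV. Exponential-Weight Setting

### A. Capped Delayed Exponential Based Algorithm

We use DEB [1] with two changes. The estimator is the original implicit-exploration estimator of [2], and a cap $H$ on outstanding tasks replaces the timeout.

> **Algorithm 1: Capped DEB at task FN $i$.**
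>
> **Inputs:** $\eta>0$, $\gamma\in(0,1]$ and an integer $H\ge1$.
>
> **Initialize:** $w_P=1$ for $P\in\mathcal P_i$. At all times, $p_P=w_P/\sum_{P'\in\mathcal P_i}w_{P'}$.
>
> 1. When task $n$ arrives, process it locally if $H$ tasks are outstanding. Otherwise draw $I_n$ from $p$, store $a_n=p_{I_n}$, and offload the task along $I_n$.
> 2. When task $n$ finishes with latency $\ell_n$, multiply $w_{I_n}$ by $\exp\big(-\eta\ell_n/(a_n+\gamma)\big)$.

An FN sends no probes and observes only its own tasks.

### B. Performance Analysis

Standard delayed-bandit bounds do not directly control $R_i$. With several hops, the losses $\ell_P(r_n)$ can depend on $I_n$ and on later decisions. We handle this dependence through FIFO order, which prevents a route's latency from falling faster than time passes.

Let $\kappa_1$ be the route load of the weight vector that equals one on every route.

**Theorem 3.** *Suppose that some split has route load $\kappa<1$, and choose $\gamma$ so that $(1+2\gamma)(\kappa+\gamma\kappa_1)+2\gamma<1$. Fix arbitrary arrival times and ticks such that every interval of length $D/h$ contains at least $VH$ ticks of each station. If all FNs run Algorithm 1 with $\eta\le\gamma^3/(HD)$, then*

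$$
\mathbb EJ\le C\,(T+B+1/\eta),
$$

*and the expected number of tasks processed locally by time $T$ is at most $C(T+B+1/\eta)/H$. The constant $C$ depends only on the routes, the reference rates, the split and $\gamma$.*

*Proof.* See Appendix C.

When $B=O(T)$, the long-run backlog bound is independent of $H$ and $D$. A larger cap therefore makes local processing arbitrarily rare without weakening that bound.

### C. Equilibrium Formulation

We now return to the Poisson model. Under a fixed split with all utilizations below one, the mean latency of route $P$ is $\sum_{e\in P}1/(\mu_e(1-\rho_e))$ [15].

**Definition 2.** A *Wardrop equilibrium* is a split $p^*$ with all utilizations below one in which each FN uses only routes of minimum mean latency.

These are the first-order conditions for minimizing $-\sum_e\ln(1-\rho_e(p))$. Hence an equilibrium exists whenever some split has all utilizations below one. Its utilizations $\rho^*_e$ are unique by strict convexity, and

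$$
\sum_e\frac{\rho_e(p)-\rho_e^*}{1-\rho_e^*}\ge0\quad\text{for every split }p. \tag{2}
$$

**Theorem 4.** *In the Poisson model, suppose that some split has $\max_e\rho_e<1$. Let all FNs run Algorithm 1 with $\eta=T^{-1/2}$ and $\gamma=1/H$, where $H\to\infty$ and $H=o(\ln T)$. Let $p(t)$ be their split at time $t$. Then, for every station $e$, as $T\to\infty$,*

$$
\frac1T\,\mathbb E\int_0^T|\rho_e(p(t))-\rho_e^*|\,dt\to0,\qquad
\frac1T\,\mathbb E\int_0^TN_e(t)\,dt\to\frac{\rho_e^*}{1-\rho_e^*}.
$$

*The expected number of tasks processed locally is $O(T/H)=o(T)$.*

*Proof.* See Appendix D.

The tuning uses no information about the network, and the initial uniform split may be overloaded. The theorem applies to the networks of Theorem 2, so this guarantee of DEB does not follow from its regret alone.

## V. Conclusions

For selfish learners in a FIFO network, utilizations add along a route. If the sums can be kept below one, small regret forces bounded average latency. Above one, even negative regret may fail to do so. Capped DEB meets this threshold under arbitrary traffic and reaches the full capacity under Poisson traffic. The boundary $\kappa=1$ remains open, as does the extension of Theorem 4 to larger caps and to non-exponential service.

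## Appendix A: Proof of Theorem 1 and Corollary 1

A *delay map* is a nondecreasing $\varphi:[0,T]\to[0,T]$ with $\varphi(t)\ge t$. Its *area* is $A(\varphi)=\int_0^T(\varphi(t)-t)\,dt$. The following triangle inequality is proved by a covering argument in the style of Riesz's rising sun lemma.

**Lemma 1.** *Delay maps satisfy $\sqrt{A(\psi\circ\varphi)}\le\sqrt{A(\varphi)}+\sqrt{A(\psi)}$.*

*Proof.* Fix $c>0$ and put

$$
w(t)=\psi(t)-t,\qquad \bar w(t)=\sup_{t\le u\le T}\Big(w(u)-\frac{u-t}{c}\Big).
$$

Let $y>0$. If $w(u)>y$, monotonicity of $\psi$ gives $w>y$ on $[u,\psi(u)-y)$, an interval of length $w(u)-y$. Hence the components of $\{w>y\}$ are countably many intervals of positive length.

If $\bar w(t)>y$, there is $u\ge t$ with $u-t<c(w(u)-y)$. The component $I$ containing $u$ has length at least $w(u)-y$, so $t\in[\inf I-c|I|,\sup I]$. Therefore $|\{\bar w>y\}|\le(1+c)|\{w>y\}|$. Integrating over $y$ gives $\int\bar w\le(1+c)A(\psi)$.

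Since $w(\varphi(t))\le\bar w(t)+(\varphi(t)-t)/c$, we obtain

$$
A(\psi\circ\varphi)=A(\varphi)+\int_0^Tw(\varphi(t))\,dt\le(1+1/c)A(\varphi)+(1+c)A(\psi).
$$

Taking the infimum over $c$ proves the lemma. ∎

**Lemma 2.** *For all nonnegative route weights $u$, not all zero,*

$$
\sum_Pu_PG_P\le\kappa(u)\Big(J+\sum_eB_e\Big)+\sum_Pu_PB_{i(P)}.
$$

*Proof.* Let $A_e$ be the area of the delay map $\min\{F_e,T\}$. Since $F_e(t)\le\tau_{N_e(t)+1}(t)$, the definition of $B_e$ gives

$$
\mu_eA_e\le\int_0^TN_e(t)\,dt+B_e. \tag{3}
$$

Write $\rho_e=\rho_e(u)$, and let $P\in\mathcal P_i$ have $u_P>0$. Then $\rho_e>0$ on $P$. The map $\min\{F_P,T\}$ is the composition of the maps $\min\{F_e,T\}$. Lemma 1 and the Cauchy–Schwarz inequality give

$$
\int_0^T\ell_P(t)\,dt\le\Big(\sum_{e\in P}\sqrt{A_e}\Big)^2\le\kappa(u)\sum_{e\in P}\frac{A_e}{\rho_e}. \tag{4}
$$

Extend $\ell_P$ by zero beyond $T$. Since $t+\ell_P(t)$ is nondecreasing,

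$$
\ell_P(r)\le\ell_P(t)+t-r\qquad(r\le t). \tag{5}
$$

Take $r=r_n$ and average (5) over $t\in[s_n,s_n+1/\lambda_i)$. These intervals are disjoint, so summing over $n$ yields $G_P\le\lambda_i\int_0^T\ell_P+B_i$.

Multiply by $u_P$, sum over $P$ and use (4). For each station with $\rho_e>0$, the coefficient of $A_e$ is

$$
\frac{\kappa(u)}{\rho_e}\sum_{P\ni e}\lambda_{i(P)}u_P=\kappa(u)\mu_e .
$$

Now apply (3) and (1). ∎

For a split $p$ with route load $\kappa<1$, Lemma 2 gives

$$
J-\sum_iR_i\le\sum_Pp_PG_P\le\kappa J+B .
$$

This proves Theorem 1.

For Corollary 1, use reference arrival rates slightly above the true ones and reference service rates slightly below them, keeping $\kappa<1$. Then $B_i$ is the total sojourn time of the arrivals up to $T$ in a stable M/D/1 queue. The integrand of $B_e$ is at most one plus the supremum of a random walk with negative drift and exponential tails. This bound has finite mean and is stationary and ergodic in $t$. Thus $B=O(T)$ both in expectation and almost surely, and Theorem 1 applies. ∎

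## Appendix B: Proof of Theorem 2

### 1) The network

Let $\kappa=\sum_k\rho_k\in(1,h)$. The large integers $d,m,n$ are chosen below. Put

$$
M_k=m\rho_k/h,\qquad M=\sum_kM_k=m\kappa/h<m,
$$

and take $m$ large enough that every $M_k>2$.

Tier $k$ has stations $(k,z)$ for $z\in\mathbb Z_m^d$, each of rate $1/M_k$. Tasks arrive at rate $\lambda=hm^{d-1}$. The routes are the sequences $((1,z^1),\dots,(h,z^h))$ in which $z^1,\dots,z^h$ agree in all coordinates except at most one.

A route is *straight in $j$* if $z^1_j=\dots=z^h_j$. Every route is straight in at least $d-1$ coordinates. Let $p^0$ be the uniform split on the routes that are straight in all coordinates. It gives utilization $\lambda m^{-d}M_k=\rho_k$ in tier $k$, which proves part 1.

### 2) A fluid schedule

We first release fluid at total rate $\lambda$. Define the fluid network tier by tier. A station $e$ with cumulative inflow $Y_e$ has queue and exit map

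$$
\bar N_e(t)=\sup_{0\le s\le t}\big[Y_e(t)-Y_e(s)-\mu_e(t-s)\big],\qquad
\bar F_e(t)=t+\bar N_e(t)/\mu_e .
$$

Fluid entering at time $t$ reaches its next station at $\bar F_e(t)$. Outflow rates are at most $\mu_e$. Hence all inflow rates are bounded, and the maps $\bar F_e$ are nondecreasing and Lipschitz.

A *cycle* consists of epochs $j=1,\dots,d$. Each epoch starts empty and has an active phase of length $nm$, followed by a rest phase. We measure time from the start of epoch $j$.

Set $g_1=0$ and $g_{k+1}=g_k+\lfloor M_k\rfloor-1$. Call $v\in\mathbb Z_m$ *closed* for tier $k$ at time $t$ if $t\in[b,b+M_k)$ for some integer $b\equiv v+g_k\pmod m$. Otherwise $v$ is *open*. At most $M_k+1$ values are closed at once. A station is open or closed according to its $j$th coordinate.

Fluid released in the active phase at time $t\in[b,b+1)$, with $b$ an integer, is routed as follows.

- Choose a tier $k$ uniformly. Choose the coordinates other than $j$ uniformly, common to all tiers.
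- In tier $k$, take $z^k_j=b-g_k \bmod m$.
- In each earlier tier, choose the $j$th coordinate uniformly among the values open at time $t$.
- In each later tier, choose it uniformly among the values open at time $t^+=b+(t-b)M_k$.

We claim that, up to time $nm$, fluid waits only in its chosen tier and leaves that tier at time $t^+$. Assume this for all tiers before $k$, and fix the coordinates other than $j$.

Fluid that chose a given later tier reaches tier $k$ at total rate one. Fluid that chose a given earlier tier $k'$ reaches it at total rate at most $(M_{k'}+1)/M_{k'}$. Both are spread evenly over the stations that are open at that moment. The ratio of inflow to capacity at an open station is therefore at most

$$
M_k\,\frac{(h-1)(1+1/\min_{k'}M_{k'})}{m-M_k-1}
\ \xrightarrow[m\to\infty]{}\ \frac{(h-1)\rho_k}{h-\rho_k}<1 .
$$

For large $m$, no queue forms at an open station.

A station that closes at time $b\ge0$ receives fluid at rate one during $[b,b+1)$. It receives nothing else until $b+M_k$, when it is empty again. Its exit map is

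$$
\bar F_e(t)=
\begin{cases}
b+(t-b)M_k,& b\le t\le b+1,\\
b+M_k,& b+1\le t\le b+M_k .
\end{cases} \tag{6}
$$

This proves the claim.

In the rest phase, fluid is routed by $p^0$. At its start, each station holds at most one unit. Since $\rho_1<1$, tier 1 empties in bounded time and then passes on its input unchanged. The same then happens to tier 2, and so on. We can thus choose a rest length $n_0$, independent of $n$, after which the network is empty. All fluid and all probes released in an epoch leave by its end.

### 3) The fluid regret is negative

Fluid released before time $(n-1)m$ has mean latency $\frac1h\sum_k(M_k-1)/2$, which is positive and at most $M/(2h)$. The remaining fluid of the epoch has total latency at most $C_0=\lambda(m+n_0)^2$. Since $m/h=M/\kappa$, the total latency $\bar J$ of one cycle satisfies

$$
0<\bar J\le d\Big(\frac{\lambda nM^2}{2\kappa}+C_0\Big). \tag{7}
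$$

Now let $P$ be straight in $j$, with common value $v$. In epoch $j$, take any of the $n-1$ integers $b\equiv v\pmod m$ in $[0,(n-1)m)$. By (6), a probe released at $b+1$ leaves tier $k$ at time $b+g_k+M_k$. This follows by induction, because that time lies in $[b+g_{k+1}+1,\,b+g_{k+1}+2]$, on the flat part of the next exit map.

The probe leaves the network at $b+g_h+M_h$, which lies between $b+1+(M-2h)$ and $nm$. By monotonicity, a probe released at $b+1+s$ has latency at least $M-2h-s$ for $0\le s\le M-2h$. These release intervals are disjoint for different $b$, since $M<m$. Hence every route satisfies

$$
\bar G_P:=\lambda\int_{\text{cycle}}(\bar F_P(t)-t)\,dt\ge\frac{\lambda(d-1)(n-1)(M-2h)^2}{2}. \tag{8}
$$

Because $\kappa>1$, we can fix $d$ and $m$ so large that $(d-1)(M-2h)^2>dM^2/\kappa$. For $n$ large, (7) and (8) then give a constant $c_0>0$ with

$$
\bar G_P\ge\bar J+c_0\quad\text{for every route }P. \tag{9}
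$$

### 4) The Poisson network follows the fluid

Run cycles one after another, dilating time in cycle $q$ by a factor $L_q$ and keeping all rates unchanged. For $\alpha<1$, take $L_q=q^{\alpha/(1-\alpha)}$. For $\alpha=1$, take $L_q=(1+\theta)^q$, with $\theta>0$ chosen below. The cycle containing time $t$ has length $\Theta(t^\alpha)$. Fluid queues and latencies at time $t$ are therefore $O(t^\alpha)$, and the Lipschitz constants are unchanged.

The policy routes each task independently, with the probabilities of this schedule. The releases on each route then form a Poisson process with the fluid rate.

Say that a point process *tracks* a measure $\nu$ if

$$
\sup_{\text{intervals }I\subset[0,t]}\frac{|\#(I)-\nu(I)|}{t^\alpha+|I|}\to0\qquad(t\to\infty).
$$

Almost surely, every release process and every tick process tracks its mean. This follows from Chernoff bounds, a union bound over integer endpoints and the Borel–Cantelli lemma. On this event, we show by induction on the tiers that

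- (a) the arrivals at station $e$ track its fluid inflow;
- (b) $N_e(t)=\bar N_e(t)+o(t^\alpha)$ and $F_e(t)=\bar F_e(t)+o(t^\alpha)$.

Statement (a) is immediate in tier 1.

Suppose that (a) holds at $e$. We have $N_e(t)=\sup_{s\le t}(\text{arrivals}-\text{ticks in }(s,t])$. In each fluid cycle, the station starts and ends empty and leaves a fixed positive fraction of its capacity unused. So, for some constants $C,c>0$,

$$
Y_e(t)-Y_e(s)-\mu_e(t-s)\le Ct^\alpha-c(t-s).
$$

By tracking, the suprema defining $N_e(t)$ and $\bar N_e(t)$ can both be restricted to $t-s=O(t^\alpha)$. They then differ by $o(t^\alpha)$. Finally, $F_e(t)$ is tick number $N_e(t)$ or $N_e(t)+1$ after $t$, so tracking of the ticks gives (b).

Suppose next that (b) holds in all earlier tiers. For $P\ni e$, let $\Phi$ and $\bar\Phi$ be the real and fluid compositions of the exit maps preceding $e$. The Lipschitz property gives $\delta:=\sup_{r\le t}|\Phi(r)-\bar\Phi(r)|=o(t^\alpha)$.

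The tasks of $P$ reaching $e$ in $(s,s']\subset[0,t]$ include all those released in $\bar\Phi^{-1}((s+\delta,s'-\delta])$. They are all released in $\bar\Phi^{-1}((s-\delta,s'+\delta])$. Both sets are intervals of length at most $s'-s+O(t^\alpha)$. Since inflow rates are bounded, their fluid masses differ by $O(\delta)$ from the fluid inflow of $P$ to $e$ during $(s,s']$. Tracking of the releases now gives (a), which completes the induction.

### 5) Conclusion

By (b), $\sum_eN_e(T)=O(T^\alpha)$ and $F_P(t)=\bar F_P(t)+o(t^\alpha)$. Cut cycle $q$ into intervals of length $\varepsilon L_q$, apply tracking and the Lipschitz property on each, and let $\varepsilon\to0$. The tasks of cycle $q$ then have total latency $(\bar J+o(1))L_q^2$. Their probes on $P$ have total latency $(\bar G_P+o(1))L_q^2$.

Let $T$ lie in cycle $q$, with $q$ large. All tasks and probes of cycles up to $q-2$ have left by time $T$. It follows that $J=\Theta(\sum_{q'\le q}L_{q'}^2)=\Theta(T^{1+\alpha})$. By (9),

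$$
J-G_P\le(2\bar J+o(1))L_q^2-(c_0-o(1))\sum_{q'\le q-2}L_{q'}^2 .
$$

For $\alpha<1$, the sum dominates $L_q^2$. For $\alpha=1$, its ratio to $L_q^2$ tends to $1/\big((1+\theta)^4-(1+\theta)^2\big)$, which exceeds $2\bar J/c_0$ when $\theta$ is small. In both cases, the right side is eventually negative for every $P$. ∎

## Appendix C: Proof of Theorem 3

For an offloaded task with $r_n\le T$, put $\hat\ell_n=\ell_n/(a_n+\gamma)$. Let $\hat G_P=\sum_{n:I_n=P}\hat\ell_n$. The first lemma is a sample-path form of the usual analysis of delayed exponential weights [2], [3].

**Lemma 3.** *For every FN $i$ and every distribution $p$ on $\mathcal P_i$,*

$$
J_i\le\sum_{P\in\mathcal P_i}(p_P+\gamma)\hat G_P+\frac{\ln K}{\eta}+\frac{2\eta H}{\gamma^2}\sum_n\ell_n^2 .
$$

*Proof.* For the analysis, apply the updates of unfinished tasks at time $T$, in dispatch order, with their latencies truncated at $T$. Let $q_n$ be the probability of $I_n$ just before the update of task $n$.

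This update changes the logarithm of the total weight by at most $-\eta q_n\hat\ell_n+\eta^2\hat\ell_n^2/2$. The total weight starts at most at $K$ and ends at least at $e^{-\eta\hat G_P}$, for every $P$. Hence

$$
\sum_nq_n\hat\ell_n\le\sum_Pp_P\hat G_P+\frac{\ln K}\eta+\frac{\eta}{2\gamma^2}\sum_n\ell_n^2 . \tag{10}
$$

Let $O_n$ be the set of tasks already outstanding on route $I_n$ when $n$ is dispatched. By FIFO order, exactly these tasks change $w_{I_n}$ between the dispatch and the update of $n$. The total weight never increases, so $q_n\ge a_n\exp(-\eta\sum_{n'\in O_n}\hat\ell_{n'})$. Therefore

$$
\sum_n(a_n-q_n)\hat\ell_n\le\frac\eta\gamma\sum_n\sum_{n'\in O_n}\ell_n\ell_{n'}\le\frac{\eta H}\gamma\sum_n\ell_n^2 . \tag{11}
$$

The last step uses $2\ell_n\ell_{n'}\le\ell_n^2+\ell_{n'}^2$ and $|O_n|<H$. It also uses that each $n'$ lies in fewer than $H$ sets $O_n$, since all such tasks $n$ are still outstanding at the update of $n'$.

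Add (10) and (11), and use $\ell_n=(a_n+\gamma)\hat\ell_n$. ∎

The next lemma needs no independence between the losses and the choices.

**Lemma 4.** *For fixed arrival times and ticks,*

$$
\mathbb E\hat G_P\le(1+2\gamma)\,\mathbb EG_P+T\gamma^{-2}\ln(2/\gamma^3).
$$

*Proof.* Index all arrivals at FN $i(P)$ up to time $T$. Let $X_n=1/(a_n+\gamma)$ if task $n$ is sent along $P$, and $X_n=0$ otherwise. Put

$$
\xi_n=X_n-1-2\gamma,\qquad Z_0=0,\qquad Z_n=\max\{0,Z_{n-1}+\xi_n\}.
$$

For the last arrival, read $r_{n+1}$ as $T$. Summation by parts, $\ell_P(T)=0$ and (5) give

$$
\hat G_P-(1+2\gamma)G_P=\sum_n\xi_n\ell_P(r_n)\le\sum_n(Z_n-Z_{n-1})\ell_P(r_n)\le\sum_nZ_n(r_{n+1}-r_n).
$$

Given the past, $X_n$ has mean at most one, and $0\le\gamma^2X_n\le\gamma$. Thus $e^{\gamma^2X_n}\le1+\gamma^2(1+\gamma)X_n$, and the conditional mean of $e^{\gamma^2\xi_n}$ is at most $e^{-\gamma^3}$. It follows that

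$$
\mathbb Ee^{\gamma^2Z_n}\le1+e^{-\gamma^3}\,\mathbb Ee^{\gamma^2Z_{n-1}} .
$$

By induction, $\mathbb Ee^{\gamma^2Z_n}\le(1-e^{-\gamma^3})^{-1}\le2/\gamma^3$. Jensen's inequality gives $\mathbb EZ_n\le\gamma^{-2}\ln(2/\gamma^3)$, and the lemma follows. ∎

The network holds at most $VH$ tasks, so every latency is at most $D$. The last term in Lemma 3 is then at most $2\gamma J_i$. Sum Lemma 3 over the FNs, using the given split, and apply Lemma 4. Then apply Lemma 2 separately to the split and to the all-ones weights. This gives

$$
\mathbb EJ\le\big[(1+2\gamma)(\kappa+\gamma\kappa_1)+2\gamma\big]\mathbb EJ+C'(T+B+1/\eta).
$$

Since $J\le VHT$ is finite and the bracket is below one, the latency bound follows.

To count local tasks, consider the pairs $n'<n$ of tasks of FN $i$ such that $n'$ is outstanding at time $r_n\le T$. For such a pair,

$$
(n-n')/\lambda_i\le s_n-r_{n'}\le(s_n-r_n)+\ell_{n'} .
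$$

So $n-n'\le2\lambda_i(s_n-r_n)$ or $n-n'\le2\lambda_i\ell_{n'}$. There are therefore at most $2\lambda_i(B_i+J_i)$ pairs. Each local task $n$ belongs to $H$ of them, which proves the second bound. ∎

## Appendix D: Proof of Theorem 4

We use the product form of networks with population caps [15], [16] and the Poisson-equation method of stochastic approximation [17]. The facts needed from both are derived below.

### 1) A frozen split

Let the state $X(t)$ list, in order, the routes of the tasks at each station. The caps make the state space finite. Let $\mathcal Q_p$ be its generator when the split is frozen at $p$.

At most $hVH$ services empty the network. In the uniformized chain, each step from a nonempty state is a service with probability bounded below by a positive constant. The mean time to reach the empty state is thus $e^{O(H)}$, uniformly in $p$ and in the initial state. In particular, the stationary law $\pi_p$ is unique.

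This law is proportional to the product, over all tasks present, of $\lambda_{i(P)}p_P/\mu_e$, where $P$ is the task's route and $e$ its station. To check this, fix a state. The probability flow out through a service at a nonempty station $e$ equals the flow in through the entry of the last task at $e$. The flow out through an admission at FN $i$ equals the flow in through completions of tasks of $i$, and both vanish when $N^i=H$.

Write $x_e(p)=\pi_p[N_e]$, and let $N_P$ be the number of tasks on route $P$. Deleting the last task at $e$ in the product formula gives

$$
\pi_p(N_e=k+1)\le\rho_e(p)\,\pi_p(N_e=k),\qquad
\pi_p(N_e>0)=\sum_{P\ni e}\frac{\lambda_{i(P)}p_P}{\mu_e}\,\pi_p(N^{i(P)}<H). \tag{12}
$$

Deleting a marked task of route $P\in\mathcal P_i$, which can be reinserted at $e$ in $N_e+1$ positions, gives

$$
\pi_p[N_P]=\sum_{e\in P}\frac{\lambda_ip_P}{\mu_e}\,\pi_p\big[(1+N_e)\mathbf 1\{N^i<H\}\big]\le\lambda_ip_P\sum_{e\in P}\frac{1+x_e(p)}{\mu_e}. \tag{13}
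$$

### 2) Averaging

Cut $[0,T]$ into equal blocks of length $S=\Theta(T^{1/4})$. Let $\tilde p(t)$ be the split at the start of the block containing $t$.

An update moves the split by at most $2\eta\hat\ell_n$ in $\ell_1$ norm. The total variation $W$ of $p(\cdot)$ on $[0,T]$ therefore satisfies

$$
W\le2\eta J/\gamma\le2\eta VHT/\gamma=T^{1/2+o(1)}.
$$

We claim that every function $f(X,p)$ bounded by $T^{o(1)}$ satisfies

$$
\Big|\mathbb E\int_0^T\Big(f(X(t),\tilde p(t))-\pi_{\tilde p(t)}[f(\cdot,\tilde p(t))]\Big)dt\Big|\le T^{3/4+o(1)}. \tag{14}
$$

Let $u_p(X)$ be the expected integral of $f(\cdot,p)-\pi_p[f(\cdot,p)]$ along the frozen chain, started from $X$ and stopped at the empty state. Then $|u_p|\le e^{O(H)}T^{o(1)}=T^{o(1)}$. Moreover,

$$
\mathcal Q_pu_p=\pi_p[f(\cdot,p)]-f(\cdot,p).
$$

At nonempty states, this is first-step analysis. At the empty state, it follows because both sides have $\pi_p$-mean zero and that state has positive mass.

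The real process $X(t)$ jumps at the rates $\mathcal Q_{p(t)}$. Apply Dynkin's formula to $u_{\tilde p}$ on each block. The boundary terms total at most $T^{o(1)}T/S$. Replacing $\mathcal Q_{p(t)}$ by $\mathcal Q_{\tilde p(t)}$ costs at most $T^{o(1)}\int\|p-\tilde p\|_1\,dt\le T^{o(1)}SW$. This proves (14).

### 3) The regret inequality

A task waits for at most $VH$ ticks at each of at most $h$ stations. By the strong Markov property of the ticks, $\mathbb E\sum_n\ell_n^2=O(H^2T)$.

We can write

$$
\hat G_P=\int_0^T\ \sum_{n\text{ outstanding on }P\text{ at }t}\frac{dt}{a_n+\gamma}.
$$

For tasks of age at most $S$, the difference $|a_n-\tilde p_P(t)|$ is at most the variation of $p$ on $[t-S,t]$. Replacing $a_n$ by $\tilde p_P(t)$ for these tasks costs at most $HSW/\gamma^2$. Tasks of greater age contribute at most $\sum_n\ell_n^2/(\gamma S)$. By (14) and (13), for $P\in\mathcal P_i$,

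$$
\mathbb E\hat G_P\le\mathbb E\int_0^T\frac{N_P(t)}{\tilde p_P(t)+\gamma}\,dt+o(T)
\le\lambda_i\sum_{e\in P}\mathbb E\int_0^T\frac{1+x_e(\tilde p(t))}{\mu_e}\,dt+o(T).
$$

By (1) and (14), we also have $\mathbb EJ=\mathbb E\int_0^T\sum_ex_e(\tilde p(t))\,dt+o(T)$.

Insert these estimates into Lemma 3 with the Wardrop split $p^*$, and sum over the FNs. The last two terms of Lemma 3 have expectation $T^{1/2+o(1)}$. The all-ones weights give each station utilization at most $\kappa_1$. We obtain

$$
\frac1T\,\mathbb E\int_0^T\Gamma_H(\tilde p(t))\,dt\le o(1),\qquad
\Gamma_H(p):=\sum_e\Big[\Big(1-\rho_e^*-\frac{\kappa_1}H\Big)(1+x_e(p))-1\Big]. \tag{15}
$$

### 4) Identification of the limit

Consider any sequences $H_k\to\infty$ and $p_k\to p$, and evaluate $x_e$ and $\Gamma$ at $(H_k,p_k)$.

*Case 1: all $\rho_e(p)<1$.* Without caps, the product law has independent geometric queue lengths with parameters $\rho_e(p_k)$. The caps condition this law on an event whose probability tends to one. Hence $x_e\to\rho_e(p)/(1-\rho_e(p))$.

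Put $y_e=(1-\rho_e^*)/(1-\rho_e(p))$. Inequality (2) says that $\sum_e(1/y_e-1)\le0$. Thus

$$
\Gamma\to\sum_e(y_e-1)\ge\sum_e\Big(y_e+\frac1{y_e}-2\Big)\ge0,
$$

and the limit is zero only if $\rho(p)=\rho^*$.

*Case 2: some $\rho_e(p)\ge1$.* We show that $\sum_{e'}x_{e'}\to\infty$. If this sum were bounded along a subsequence, Markov's inequality would give $\pi_{p_k}(N^i=H_k)\to0$ for every $i$. The equality in (12) would then force $\pi_{p_k}(N_e=0)\to0$. The inequality in (12) would give $\pi_{p_k}(N_e\le j)\to0$ for every fixed $j$, so $x_e\to\infty$, a contradiction. Since $\Gamma\ge c\sum_{e'}x_{e'}-C$ for large $H$, with constants $c,C>0$, we also have $\Gamma\to\infty$.

The set of splits is compact, so the two cases imply that $\delta_H:=\max\{0,-\min_p\Gamma_H(p)\}\to0$. Define

$$
\Delta_H(p)=\sum_e\Big(|\rho_e(p)-\rho_e^*|+\Big|x_e(p)-\frac{\rho_e^*}{1-\rho_e^*}\Big|\Big).
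$$

For every $\varepsilon>0$, there is an integer $k$ such that

$$
\Delta_H(p)\le\varepsilon+k\big(\Gamma_H(p)+\delta_H\big)\quad\text{for all }H\ge k\text{ and all }p. \tag{16}
$$

Otherwise, choose a violation $(H_k,p_k)$ for each $k$ and pass to a subsequence along which $p_k$ converges. Case 2 is impossible, since there $\Delta=O(\Gamma)$. In Case 1, $\Delta$ is bounded, so the violations force $\Gamma+\delta_{H_k}\to0$. Then $\rho(p)=\rho^*$ and $\Delta\to0$, contradicting $\Delta>\varepsilon$.

By (15) and (16), $T^{-1}\mathbb E\int_0^T\Delta_H(\tilde p(t))\,dt\to0$. The first limit of the theorem follows because $\int\|p-\tilde p\|_1\,dt\le SW=o(T)$. The second follows from (14) with $f=N_e$. Finally, the expected number of local tasks is

$$
\sum_i\lambda_i\,\mathbb E\int_0^T\mathbf 1\{N^i(t)=H\}\,dt\le\frac{\max_i\lambda_i}{H}\,\mathbb EJ=O(T/H).
$$

This completes the proof. ∎
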